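\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,float,cite}
\floatstyle{ruled}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bZ}{\boldsymbol{Z}}

\title{Exact Super-Resolution and Phase Retrieval\\ with One Comparison per Spike}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the result of Chen, Eldar and
Goldsmith that $r$ spikes with distinct magnitudes and distinct pairwise
differences can be recovered efficiently from $2r^2-2r+2$ low-pass Fourier
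intensities. As usual, a matrix pencil first yields the autocorrelation $c$.
We then orient the signal on its span $[0,L]$ so that the weaker of its two
end spikes lies at the origin. In this orientation every interior spike $u$
obeys $|c(u)|<|c(L-u)|$, and this one inequality locates all the spikes before
any amplitude is known. There are no candidate solutions to build or to refute.
The same argument proves uniqueness among all signals with at most $r$ spikes,
and its second step holds unchanged in every dimension.
\end{abstract}

\section{Introduction}

Many imaging systems lose two kinds of information at once: the aperture removes
the high frequencies, and the detector records no phase. When the object
consists of a few point sources, both losses can be undone. The intensities are
the Fourier coefficients of the autocorrelation, which is again a train of
spikes, and the classical methods of harmonic retrieval \cite{prony,pencil}
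compute it exactly. The real difficulty is that the spikes of the
autocorrelation carry no labels, so one does not know which pair of sources
produced each of them.

The reconstruction of point sources from their autocorrelation has long been
studied in optics \cite{fch}. If the amplitudes are ignored, it becomes the
turnpike problem of finding a set from its differences. Skiena, Smith and Lemke
\cite{ssl} solve this problem from the outside in, by a backtracking search that
can take exponential time \cite{zhang}. Even when no difference is repeated, the
set need not be unique \cite{bloom}. Ranieri et al.\ \cite{ranieri} derive
uniqueness conditions for phase retrieval from the classification of these
exceptions \cite{bg}; see also \cite{xiaxu}. Jaganathan et al.\ \cite{joh}
recover first the support and then the amplitudes, with guarantees for random
signals on a grid.

Chen, Eldar and Goldsmith \cite{ceg} gave an efficient deterministic algorithm
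for spikes off the grid. It sorts products of magnitudes, searches over guesses
for the largest magnitude, and solves a distance geometry problem for each guess.
The simplest proof of their result that we know is due to Beinert and Plonka
\cite{bp}, who need only the two end spikes to differ in magnitude. They work
from the outside in and compute the amplitudes along the way, using them to
reject one of two candidate spikes at each stage.

In this paper, we keep the outside-in order and remove the need for amplitudes
and candidates. The signal is only determined up to a reflection, so we are free
to decide that its \emph{weaker} end comes first. After that, each left-or-right
decision is made by asking which of two known numbers is smaller. The recovery of
the support then has a proof of one paragraph, and the amplitudes follow from a
formula. We use no outside result beyond the invertibility of a Vandermonde
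matrix.

\section{Problem Formulation: 1-D Model}

\subsection{Continuous-Time Model}

We index the amplitudes by position. An $r$-spike signal is
\[
x(t)=\sum_{u\in\cT}a_u\,\delta(t-u),\qquad
\cT\subset[0,\tfrac12),\quad|\cT|=r,\quad a_u\in\mathbb{C}\setminus\{0\}.
\]
The data are $r$ and the $m=2m_{\mathrm c}$ intensities
\begin{equation}
y[k]=\Big|\sum_{u\in\cT}a_ue^{-j2\pi ku}\Big|^2,\qquad
-m_{\mathrm c}\le k<m_{\mathrm c}.\label{eq:data}
\end{equation}
They do not change if $x$ is shifted, multiplied by a constant of modulus one, or
replaced by its conjugate reflection $x^*(-t)$. We call two signals
\emph{equivalent} if these operations turn one into the other. Recovery up to
equivalence is thus the most one can ask for. As in \cite{ceg,bp}, there is no
noise and all computations are exact.

\subsection{Discrete-Time Model}

Consider a vector of length $N$ whose nonzero entries have indices
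$0\le l<N/2$. Its DFT intensities are given by (\ref{eq:data}) with positions
$u=l/N$, so it needs no separate treatment.

\section{Methodology}

A single spike is equivalent to $\sqrt{y[0]}\,\delta(t)$, so we take $r\ge2$ and
impose two conditions:
\begin{enumerate}
\item the leftmost and the rightmost spike have different magnitudes;
\item the differences $u-v$, for $u,v\in\cT$ with $u\ne v$, are all distinct.
\end{enumerate}
Condition 2 is that of \cite{ceg}. Condition 1 comes from \cite{bp}, and is weaker
than the assumption in \cite{ceg} that all the magnitudes differ. The following
statement therefore contains the main result of \cite{ceg}.

\begin{theorem}\label{thm}
Let $x$ be an $r$-spike signal obeying Conditions 1 and 2, and let
$m\ge2r^2-2r+2$. Then Algorithm \ref{alg} returns a signal equivalent to $x$.
Moreover, every signal with at most $r$ spikes in $[0,\frac12)$ and the same
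measurements is equivalent to $x$.
\end{theorem}

Throughout, $n:=r^2-r+1$, so the assumption on $m$ reads $m_{\mathrm c}\ge n$.
We write $\cS-\cS:=\{u-v:u,v\in\cS\}$.

\begin{algorithm}
\begin{enumerate}
\item[1.] Form the Hankel matrices $\bY_1=\big(y[p+q-n]\big)_{0\le p,q<n}$ and
$\bY_2=\big(y[p+q-n+1]\big)_{0\le p,q<n}$.
\begin{enumerate}
\item[(a)] Let $\cD$ be the set of $d\in(-\frac12,\frac12)$ for which
$e^{-j2\pi d}$ is an eigenvalue of $\bY_1^{-1}\bY_2$.
\item[(b)] Solve $\sum_{d\in\cD}c(d)e^{-j2\pi kd}=y[k]$, $0\le k<n$, for the
numbers $c(d)$.
\end{enumerate}
\item[2.] Set $L=\max\cD$ and $\cS=\{0,L\}$.
\begin{enumerate}
\item[(a)] \textbf{While} $\cD\setminus(\cS-\cS)$ is nonempty, take its largest
element $d$, and add to $\cS$ whichever of $d$ and $L-d$ gives the smaller value
of $|c|$.
\item[(b)] \textbf{Return}
$\alpha\,\delta(t)+\alpha^{-1}\sum_{u\in\cS\setminus\{0\}}c(u)\,\delta(t-u)$,
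where $\alpha>0$ and $\alpha^2$ is the smaller root of
$\lambda^2-c(0)\lambda+\sum_{u\in\cS\setminus\{0\}}|c(u)|^2$.
\end{enumerate}
\end{enumerate}
\caption{Recovery with one comparison per spike}\label{alg}
\end{algorithm}

\subsection{Step 1: Computing the autocorrelation via a matrix pencil}

This step is classical \cite{prony,pencil}, and we include its proof for
completeness. Define the set of \emph{lags} $\cD:=\cT-\cT$, the autocorrelation
$c(d):=\sum_{u-v=d}a_ua_v^*$, and $z_d:=e^{-j2\pi d}$. A signal with at most $r$
spikes has at most $n$ lags, with equality exactly when it has $r$ spikes and
obeys Condition 2. Expanding (\ref{eq:data}) gives
$y[k]=\sum_{d\in\cD}c(d)z_d^k$. Hence, whether or not the conditions hold,
\begin{equation}
\bY_1=\bV^T\bC\bV,\qquad\bY_2=\bV^T\bC\bZ\bV,\label{eq:factor}
\end{equation}
where $\bV=(z_d^q)_{d\in\cD,\,0\le q<n}$, $\bC=\mathrm{diag}(c(d)z_d^{-n})$ and
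$\bZ=\mathrm{diag}(z_d)$.

\begin{lem}\label{lem:pencil}
For an $r$-spike signal obeying Condition 2, the matrix $\bY_1$ is invertible and
Step 1 computes $\cD$ and $c$.
\end{lem}

\begin{proof}
The $n$ lags lie in $(-\frac12,\frac12)$, so the $z_d$ are distinct and $\bV$ is
an invertible Vandermonde matrix. The matrix $\bC$ is also invertible, since
$c(0)=\sum_u|a_u|^2$ and every other $c(d)$ is a single product $a_ua_v^*$.
Thus $\bY_1^{-1}\bY_2=\bV^{-1}\bZ\bV$, whose eigenvalues are the $z_d$. The system
in Step 1(b) has matrix $\bV^T$, so $c$ is its only solution.
\end{proof}

\subsection{Step 2: Locating the spikes via comparisons}

Call $x$ \emph{normalized} if
\[
\min\cT=0\qquad\text{and}\qquad0<a_0\le|a_L|,\quad\text{where }L=\max\cT=\max\cD.
\]
Every signal is equivalent to a normalized one: reflect it if its right end is the
weaker, then shift it, and then fix the phase. For a normalized signal obeying
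Condition 2, each spike $u\in\cT\setminus\{0,L\}$ satisfies
\begin{equation}
|c(u)|=|a_u|\,a_0\ \le\ |a_u|\,|a_L|=|c(L-u)|,\label{eq:key}
\end{equation}
and the inequality is strict under Condition 1.

\begin{lem}\label{lem:compare}
Let $x$ be normalized and obey Condition 2. Then Step 2 returns $x$ unless it
meets a tie $|c(d)|=|c(L-d)|$. Under Condition 1 it meets no tie.
\end{lem}

\begin{proof}
Suppose that $\{0,L\}\subseteq\cS\subseteq\cT$, as is true at the start. By
Condition 2, a nonzero lag lies outside $\cS-\cS$ exactly when at least one of its
two spikes is missing from $\cS$. So the loop stops exactly when $\cS=\cT$. Until
then, the largest such lag $d$ is the distance from some missing spike $u$ to the
spike farthest from $u$, which is $0$ or $L$. Hence $\{d,L-d\}=\{u,L-u\}$. By
(\ref{eq:key}) the loop adds $u$ unless there is a tie, and Condition 1 excludes a
tie. After $r-2$ rounds we have $\cS=\cT$.

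For $u\in\cT\setminus\{0\}$ we have $a_u=c(u)/a_0$, so it remains to check that
$\alpha=a_0$. The numbers $a_0^2$ and $\sum_{u\ne0}|a_u|^2$ have sum $c(0)$ and
product $\sum_{u\in\cT\setminus\{0\}}|c(u)|^2$. They are therefore the roots in
Step 2(b), and $a_0^2$ is the smaller one because $a_0\le|a_L|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
We may assume that $x$ is normalized. By the two lemmas, the algorithm meets no tie
and returns $x$. Now let $x'$ have at most $r$ spikes and the same measurements.
Since $\bY_1$ has rank $n$, the factorization (\ref{eq:factor}) for $x'$ shows
that $x'$ has at least $n$ lags. So $x'$ has $r$ spikes and obeys Condition 2, and
we may assume that it is normalized too. The run of the algorithm depends only on
the data and has no tie, so by the two lemmas it also returns $x'$. Thus $x'=x$.
\end{proof}

\subsection{Discussion}

\textbf{Complexity}. Step 1 takes one inversion, one eigenvalue computation and one
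linear solve, all of order $n\le m/2$. For Step 2, sort $\cD$ once and scan it
downward. Whenever a spike is added, cross out its differences with the earlier
spikes by binary search. This takes $O(r^2\log r)$ operations in all. The matrix
pencil therefore dominates the cost, as it does in \cite{ceg}, and by Theorem
\ref{thm} the single output describes every compatible signal.

\textbf{Comparison with} \cite{ceg}. The first step is shared. The second step of
\cite{ceg} tries $r-2$ guesses for the largest magnitude. For each guess it
extracts the other magnitudes by sorting, labels the lags by their magnitudes,
finds the positions from an eigenvector of a centered distance matrix, solves for
the phases, and tests the result against the data. Lemma \ref{lem:compare}
replaces all of this. It also covers signals for which two products $|a_ua_v|$
coincide. Such signals are allowed by the hypotheses of \cite{ceg}, but their
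lags cannot be labeled by magnitude alone (see Section \ref{sec:example}).

\textbf{Comparison with} \cite{bp}. The fact that the largest unexplained lag
reaches an end spike is taken from \cite{ssl,bp}. The proof of
\cite[Theorem 3.1]{bp} spends the reflection on placing a third spike, at the
second largest lag.\footnote{That theorem is stated with only
$\frac32r(r-1)+1$ samples, which do not always suffice. For $A>B>0$, the sequence
$A+B\cos(2\pi\tau(k-\frac32))$ is the intensity of two spikes of unequal magnitude
at distance $\tau$. The choices $(A,B,\tau)=(9,4,\frac13)$ and
$(8,3\sqrt2,\frac14)$ both give $5,11,11,5$ at $k=0,1,2,3$. The restatement in
\cite[Theorem 1]{br} uses $2r^2-2r+2$ samples, as we do.}
It must then do three things:
\begin{itemize}
\item solve three bilinear equations for the amplitudes of these three spikes;
\item at each later stage, derive an amplitude and a consistency equation for each
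of the two possible positions of the next spike;
\item show by contradiction that the two consistency equations cannot both hold.
\end{itemize}
The ratio $|c(d)|/|c(L-d)|$ already appears there, inside the final contradiction.
Our observation is that, if the reflection is spent on the order of the end
magnitudes instead, then comparing this ratio with $1$ is the whole decision. All
three items give way to inequality (\ref{eq:key}) and one quadratic equation at
the end. The induction carries only the inclusion $\cS\subseteq\cT$, and it needs
no third spike, so $r=2$ is not an exception.

\section{Extensions}

\subsection{Multi-dimensional Spikes}

Let $\cT\subset\mathbb{R}^K$, and read minima, maxima and Condition 1 in the
lexicographic order. Normalization works as before, since this order is total,
is preserved by shifts and is reversed by reflection. The only geometric fact in
the proof of Lemma \ref{lem:compare} is that the largest lag involving an interior
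spike $u$ is $u$ or $L-u$. It remains true, because $0\le v\le L$ implies
$u-v\le u$ and $v-u\le L-u$. Hence, under Conditions 1 and 2, Step 2 recovers a
$K$-dimensional signal from its autocorrelation. It treats all coordinates at once,
whereas \cite{ceg,br} solve several one-dimensional problems and combine the
results.

\subsection{Other Sampling Patterns}

Step 2 sees only $\cD$ and $c$. As with the algorithm of \cite{ceg}, one may thus
use random or other Fourier samples, provided that Step 1 is replaced by a method
that computes the autocorrelation exactly from them.

\section{Numerical Example}\label{sec:example}

The following instance of Step 2 can be checked by hand. Measure positions in units
of $1/40$, and put amplitudes $1,2,3,4,5,6$ at the points $0,1,4,10,12,17$. The
autocorrelation has $c(0)=91$, and its values at the positive lags are
\[
\begin{array}{c|ccccccccccccccc}
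d&1&2&3&4&5&6&7&8&9&10&11&12&13&16&17\\\hline
c(d)&2&20&6&3&30&12&24&15&8&4&10&5&18&12&6
\end{array}
\]
The lags alone do not determine the support, since $\{0,1,8,11,13,17\}$ has the
same differences \cite{bloom}. Nor do the magnitudes label the lags, since
$c(3)=c(17)$ and $c(6)=c(16)$. Starting from $\cS=\{0,17\}$, the loop makes four
comparisons:
\[
\begin{array}{cc|cc|c}
d&L-d&|c(d)|&|c(L-d)|&\text{spike added}\\\hline
16&1&12&2&1\\
13&4&18&3&4\\
12&5&5&30&12\\
10&7&4&24&10
\end{array}
\]
The quadratic in Step 2(b) is $\lambda^2-91\lambda+90$. Its smaller root gives
$\alpha=1$, and the remaining amplitudes are $c(1),c(4),c(10),c(12),c(17)$, that is,
$2,3,4,5,6$.

If all the amplitudes are set to $1$, the two supports above give inequivalent
signals with the same intensities. So Condition 1 cannot simply be dropped from
Theorem \ref{thm}.

\section{Conclusion and Future Work}

Exact recovery from $2r^2-2r+2$ low-pass intensities rests on a Vandermonde
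factorization and on one inequality: an interior spike correlates less with the
weaker end of the signal than with the stronger end. Together they give both the
algorithm and the uniqueness of its answer.

We have not treated noise. If the lags are exact, every comparison in Step 2
survives relative errors in $|c|$ smaller than $(|a_L|-a_0)/(|a_L|+a_0)$, by
(\ref{eq:key}). A full stability theorem would also have to control the errors
that Step 1 makes in the lags. Nor does our argument reduce the number of samples,
which is quadratic in $r$ because Step 1 ignores the relations among the lags.

\end{document}
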